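# Strategizing against Learners with Arbitrarily Many Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner with a private type repeatedly plays a Bayesian game against an optimizer and observes only its own rewards. Mansour, Mohri, Schneider and Sivan showed that the learner can hold the optimizer to the Stackelberg value, using an algorithm whose time and regret are exponential in the number of types. We show that the cost of this guarantee is governed by a different parameter. Suppose the learner has $N$ actions and the optimizer's payoff depends on the type only through a state with $D$ values, and let $n=D(N-1)$. Private values are the case $D=1$. We give a polynomial-time learner for which both its regret and the optimizer's gain over the Stackelberg value are $O(T^{1-1/(n+3)})$. The constant is absolute: it does not depend on the number of types, the number of optimizer actions, or the payoffs. We also show that for $n\ge10$ no learner can guarantee a gain below $\Omega_n(T^{1-6/(n-3)})$, so the optimal exponent is $1-\Theta(1/n)$. The same algorithm yields a fully polynomial-time approximation scheme for strategic-form correlated equilibria of many-player games with independent private values and a constant number of actions.

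## 1 Introduction

How long must a learning algorithm run before it is safe from a strategic opponent? An opponent (the *optimizer*) who faces a no-regret learner can, under mild conditions, earn the Stackelberg value of the game by repeating one mixed action. Against many learners it can earn much more by varying its play (Braverman et al., 2018). In games without types, low swap regret prevents this (Deng et al., 2019), and low swap regret is cheap to obtain.

Mansour et al. (2022) took up the Bayesian case, in which the learner has one of $C$ private types and $N$ actions. They introduced polytope swap regret and showed that minimizing it holds the optimizer to the Stackelberg value. Their algorithm treats each of the $N^C$ maps from types to actions as an arm, and they conjectured that an exponential dependence on $C$ is unavoidable for this notion of regret.

Later work offers two ways around the exponential. If the learner knows its payoff matrices and sees the optimizer's actions, there are efficient algorithms whose bounds grow with the optimizer's strategy space (Arunachaleswaran et al., 2025a; Anagnostides et al., 2026b). If it sees only its own rewards, as in the original model, the algorithms of Dagan et al. (2024) and Peng and Rubinstein (2024a) apply. These need a number of rounds exponential in $1/\varepsilon$ to reach average error $\varepsilon$.

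**Questions.** We work in the original model. In most economic applications the type space is huge, but the optimizer cares about little of it. A seller cares whether the buyer buys, and not what the buyer's value was. This does not make the learner's problem easy: the game in which Mansour et al. exploit per-type swap-regret algorithms is such a selling game. Can an efficient learner be robust at a polynomial rate in these games, however many types it has? If so, what determines the best rate? To our knowledge the first question was open even for two actions.

### 1.1 Our Results

Let the optimizer's payoff depend on the type only through a state $\omega\in[D]$ that is correlated with the type, and put $n=D(N-1)$. Private-value games have $D=1$. Common-value games with a few states and arbitrarily rich signals have small $D$. Every Bayesian game has this form with $D=C$.

**A robust learner.** We give a deterministic polynomial-time learner whose regret is at most $75\,T^{1-1/(n+3)}$ and against which no optimizer earns more than
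$$\mathsf{Val}(G)\,T+75\,T^{1-1/(n+3)},$$
where $\mathsf{Val}(G)$ is the Stackelberg value (Theorem 3). For a binary decision with private values, both error terms are $O(T^{3/4})$. The benchmark uses exact best responses, and we assume no margin or non-degeneracy condition.

The learner does not minimize regret against a class of deviations. It divides its strategies into cells within which the optimizer's payoff is nearly constant, and it stores one block of past rounds for each cell. Once every cell holds a block, it can certify that the optimizer gained almost nothing on some weighted combination of them, without knowing the optimizer's payoffs. It discards that combination, which frees a cell, and plays next in the freed cell.

**A lower bound.** For $n\ge10$, every learner concedes $\Omega_n(T^{1-6/(n-3)})$ in some game (Theorem 6). This holds even for randomized, computationally unbounded learners with no regret requirement. The optimal exponent is therefore $1-\Theta(1/n)$. The hard games have few types, so no bound of the form $f(N)\,\mathrm{poly}(C)\,T^{1-\gamma}$ with a fixed $\gamma>0$ is possible, even for private values (Corollary 7).

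**Correlated equilibria.** Fujii (2023) asked whether an $\varepsilon$-approximate strategic-form correlated equilibrium of a Bayesian game can be found in time polynomial in $1/\varepsilon$ and the numbers of players, actions and types. Given an oracle for expected payoffs, we answer yes for independent private values and a constant number of actions. More generally, the types may be independent conditional on a state with a constant number of values (Theorem 8).

### 1.2 Related Work

Appendix A compares these results with earlier work and identifies the techniques we borrow.

## 2 Model and preliminaries

**Notation.** Let $[N]=\{1,\dots,N\}$, and let $\Delta(S)$ be the set of distributions on $S$. We write $|\cdot|_1$ and $|\cdot|_2$ for the usual vector norms. Constants in $O_n(\cdot)$, $\Omega_n(\cdot)$ and $\Theta_n(\cdot)$ depend only on $n$. Two proofs are in Appendix B.

### 2.1 Games and equilibria

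A type $c\in[C]$ and a state $\omega\in[D]$ are drawn from a public prior $p(c,\omega)$, with type marginals $p_c>0$. The learner sees $c$ and chooses $j\in[N]$, where $N\ge2$. The optimizer simultaneously chooses $i\in[M]$. They receive $u_L(i,j,c)$ and $u_O(i,j,\omega)$ respectively, both in $[-1,1]$. Taking $\omega=c$ gives the model of Mansour et al. (2022). Throughout, $n=D(N-1)$.

None of our bounds involves $M$. They therefore also cover an optimizer whose own private information is independent of $c$ given $\omega$: take its actions to be maps from that information to moves.

The learner's strategies form the polytope $\mathcal P=\Delta([N])^C$, whose vertex set $\mathcal V$ consists of the pure strategies. On $\mathbb R^{C\times N}$ we use
$$\langle r,x\rangle=\sum_{c,j}p_c\,r(c,j)\,x(c,j),\qquad \|x\|_2=\langle x,x\rangle^{1/2},\qquad \|x\|_1=\sum_{c,j}p_c\,|x(c,j)|.$$
Note that $\|x\|_1\le\sqrt N\,\|x\|_2$, and that $\|x\|_2\le\|x\|_1=1$ on $\mathcal P$.

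The *aggregate* of a strategy $x$ is the joint distribution of the state and the learner's action:
$$(Ax)(\omega,j)=\sum_c p(c,\omega)\,x(c,j).$$
A mixed action $\alpha\in\Delta([M])$ earns the optimizer $u_O(\alpha,x)=\sum_{i,j,\omega}\alpha_i\,(Ax)(\omega,j)\,u_O(i,j,\omega)$. This is linear in $x$, and for all $x\in\mathbb R^{C\times N}$,
$$|u_O(\alpha,x)|\le|Ax|_1\le\|x\|_1. \tag{1}$$

The learner earns $\langle r(\alpha),x\rangle$, where $r(\alpha)(c,j)=\sum_i\alpha_iu_L(i,j,c)$ is its *reward vector*. A strategy is a *best response* to a vector $r$ if it maximizes $\langle r,\cdot\rangle$ over $\mathcal P$. The vectors to which a given strategy is a best response form a convex cone. The *Stackelberg value* is
$$\mathsf{Val}(G)=\max\{u_O(\alpha,v):\ \alpha\in\Delta([M]),\ v\in\mathcal V\text{ is a best response to }r(\alpha)\}.$$

### 2.2 Learning algorithms, regret, and gain

In round $t\le T$ the learner plays $x^t\in\mathcal P$, the optimizer plays $\alpha^t$, and the learner then observes $r^t=r(\alpha^t)$. The learner knows $N$, $T$ and the prior. It is not told $M$, $u_L$, $u_O$ or $\alpha^t$. We study
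$$\mathsf{Reg}=\max_{w\in\mathcal P}\sum_{t=1}^T\langle r^t,w-x^t\rangle,\qquad \mathsf{Gain}=\sum_{t=1}^Tu_O(\alpha^t,x^t)-\mathsf{Val}(G)\,T .$$
Running times assume that the prior and the rewards are rational.

## 3 A robust learner

### 3.1 Cells

Fix an integer $m\ge1$. An aggregate is determined by its $n$ coordinates $(\omega,j)$ with $j<N$. For each $g\in\mathbb Z_{\ge0}^n$ with coordinate sum at most $nm$, consider the polytope
$$\{x\in\mathcal P:\ g(\omega,j)\le nm\,(Ax)(\omega,j)\le g(\omega,j)+1\ \text{ for all }\omega\text{ and }j<N\}.$$
Call the nonempty ones the *cells* $\mathcal P_1,\dots,\mathcal P_K$. They cover $\mathcal P$, and
$$K\le\binom{nm+n}{n}\le(e(m+1))^n\le(6m)^n .$$
Within a cell, each of the $n$ coordinates varies by at most $1/(nm)$. The coordinates $(\omega,N)$ vary by at most $1/m$ in total, because the state marginal is fixed. Hence
$$|Ax-Ax'|_1\le 2/m\qquad\text{for }x,x'\in\mathcal P_k. \tag{2}$$
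Two strategies in one cell may still behave very differently type by type. This is why $K$ does not depend on $C$.

### 3.2 Settlements

Suppose the learner has played once in every cell. Every mixture of the optimizer's $K$ replies earns at most $\mathsf{Val}(G)$ against a best response. By the minimax theorem, a single strategy $x^\circ$ then holds all $K$ replies to at most $\mathsf{Val}(G)$. One of the rounds was played in a cell containing $x^\circ$, and in that round the optimizer gained at most $2/m$.

The learner cannot tell which round this was, since it does not know $u_O$. The next lemma finds weights on the rounds that work for every $u_O$ at once. We call its output a *settlement*.

**Lemma 1.** *Given $y_1,\dots,y_K\in[-1,1]^{C\times N}$, one can compute a distribution $\nu$ on $[K]\times\mathcal V$ and points $x_k^*\in\mathcal P_k$ such that*

*(a) every $v\in\mathcal V$ is a best response to $\sum_k\nu(k,v)\,y_k$, and*

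*(b) $\sum_k\big\|\sum_v\nu(k,v)\,(v-x_k^*)\big\|_1\le 1/m$.*

*The running time is polynomial in $m$ and the size of the input.*

**Proof.** We simulate the response-based algorithm of Bernstein and Shimkin (2015) against an opponent who answers each strategy with the index of its cell. Let $Q=16KNm^2$. Maintain $U=(U_1,\dots,U_K)$ with $U_k\in\mathbb R^{C\times N}$, initially zero, and write $\|U\|^2=\sum_k\|U_k\|_2^2$. In each step $q=1,\dots,Q$, do the following.

1. Find $\alpha^q\in\Delta([K])$ and $x^q\in\mathcal P$ with
$$\max_k\langle U_k,x^q\rangle\le1+\min_{x\in\mathcal P}\sum_k\alpha^q_k\langle U_k,x\rangle. \tag{3}$$
2. Let $k^q$ index a cell containing $x^q$, and let $v^q\in\mathcal V$ be a best response to $\sum_k\alpha_k^qy_k$.
3. Add $x^q$ to $U_{k^q}$, and subtract $\alpha_k^qv^q$ from each $U_k$.

By the minimax theorem, linear programming gives a pair satisfying (3) without the additive $1$. The entries of $U$ have absolute value at most $Q$. We may therefore round this pair to distributions with denominator $Q(K+N)$ and still satisfy (3). The rounding keeps all numbers of polynomial length. The best response in step 2 is computed type by type.

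The update in step 3 is the difference of two nonnegative vectors of norm at most $1$, so its squared norm is at most $2$. By (3), its inner product with the old $U$ is
$$\langle U_{k^q},x^q\rangle-\sum_k\alpha_k^q\langle U_k,v^q\rangle\le1.$$
Each step thus raises $\|U\|^2$ by at most $4$. At the end, Cauchy–Schwarz gives
$$\frac1Q\sum_k\|U_k\|_1\le\frac{\sqrt{KN}\cdot2\sqrt Q}{Q}=\frac1{2m}. \tag{4}$$

Let $\nu(k,v)=\frac1Q\sum_{q:\,v^q=v}\alpha_k^q$. Then $\sum_k\nu(k,v)y_k$ is a nonnegative combination of vectors to which $v$ is a best response, which proves (a).

Let $\lambda_k=\sum_v\nu(k,v)$, and let $\lambda'_k$ be the fraction of steps with $k^q=k$. Let $x_k^*$ be the average of $x^q$ over those steps, or any point of $\mathcal P_k$ if there are none. Then $x_k^*\in\mathcal P_k$ and
$$U_k/Q=\lambda_k'x_k^*-\sum_v\nu(k,v)\,v.$$
Taking the inner product with the all-ones vector shows that $|\lambda_k'-\lambda_k|\le\|U_k\|_1/Q$. The $k$th term in (b) is therefore at most $2\|U_k\|_1/Q$, and (4) finishes the proof. ∎

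### 3.3 The algorithm

Time is divided into *blocks* of $L$ rounds; the last block may be shorter. Each cell has one *slot*. A slot is either free or holds a past block together with a *balance* in $(0,1]$.

> **Algorithm 1** (parameters $m,L$). All slots start free. For each block $b$:
>
> 1. If no slot is free, apply Lemma 1 to the average reward vectors of the $K$ stored blocks, and let $\lambda_k=\sum_v\nu(k,v)$. Subtract $\tau\lambda_k$ from the balance in each slot $k$, where $\tau>0$ is as large as possible subject to all balances staying nonnegative. Free every slot whose balance is now zero.
> 2. Choose a free slot $k(b)$. In each round $t$ of the block, play
> $$x^t=\arg\max_{x\in\mathcal P_{k(b)}}\Big(\sum_{s\in b,\ s<t}\langle r^s,x\rangle-\frac{Nm}{2}\|x\|_2^2\Big).$$
> 3. Store the block and its average reward vector $y_b$ in slot $k(b)$, with balance $1$.

Step 1 always frees a slot, so the algorithm is well defined. Adding up its settlements accounts for all but $K$ blocks.

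**Lemma 2.** *After any run of Algorithm 1 there are weights $\mu(b,v)\ge0$ and points $x_b^*\in\mathcal P_{k(b)}$ with the following properties, where $\mu_b=\sum_v\mu(b,v)$ and $S=\sum_b\mu_b$.*

*(a) Every $v\in\mathcal V$ is a best response to $\sum_b\mu(b,v)\,y_b$.*

*(b) $\sum_b\big\|\sum_v\mu(b,v)\,(v-x_b^*)\big\|_1\le S/m$.*

*(c) Each $\mu_b$ is at most $1$, the last block has $\mu_b=0$, and $0\le T-LS\le KL$.*

**Proof.** Let $\mu(b,v)$ be the sum of $\tau\nu(k(b),v)$ over the settlements during which $b$ was stored. Let $x_b^*$ be the average of the points $x^*_{k(b)}$ from these settlements, with weights $\tau\lambda_{k(b)}$. It lies in the cell by convexity. If the weights all vanish, take any point of the cell.

Parts (a) and (b) follow by summing the corresponding parts of Lemma 1 with weights $\tau$, since these weights add up to $S$. For (c), note that $1-\mu_b$ is the final balance of $b$. It equals $1$ for the last block and is nonzero only for the at most $K$ blocks still stored. Finally, $T-LS=\sum_b\sum_{t\in b}(1-\mu_b)$. ∎

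This decomposition controls both players' payoffs.

**Theorem 3.** *There is a deterministic learner, running in time polynomial in $T$, $N$, $C$, $D$ and the bit length of its input, that guarantees*
$$\mathsf{Gain}\le75\,T^{1-1/(n+3)}\qquad\text{and}\qquad\mathsf{Reg}\le75\,T^{1-1/(n+3)}$$
*in every game and against every sequence of optimizer actions.*

**Proof.** If $T^{1/(n+3)}<12$, both bounds exceed $2T$ and any learner will do. Otherwise run Algorithm 1 with $m=\lfloor T^{1/(n+3)}/12\rfloor$ and $L=Nm^2$. Split each round of block $b$ into a *settled* part of weight $\mu_b$ and an *unsettled* part of weight $1-\mu_b$. The unsettled parts have total weight $T-LS\le KL$.

*The optimizer's gain.* Let $\bar\alpha_b$ be the optimizer's average action in block $b$, so that $r(\bar\alpha_b)=y_b$. Using (1), first with (2) and then with Lemma 2(b),
$$\sum_b\mu_b\sum_{t\in b}u_O(\alpha^t,x^t)\le L\sum_b\mu_b\,u_O(\bar\alpha_b,x_b^*)+\frac{2LS}m\le L\sum_v\sum_b\mu(b,v)\,u_O(\bar\alpha_b,v)+\frac{3LS}m .$$
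Fix $v$ with $\sigma_v=\sum_b\mu(b,v)>0$, and let $\alpha_v=\sum_b\mu(b,v)\bar\alpha_b/\sigma_v$. By Lemma 2(a), $v$ is an exact best response to $r(\alpha_v)$. The inner sum therefore equals $\sigma_vu_O(\alpha_v,v)\le\sigma_v\mathsf{Val}(G)$.

So the settled parts contribute at most $LS(\mathsf{Val}(G)+3/m)$. Each unit of unsettled weight contributes at most $\mathsf{Val}(G)+2$. Hence
$$\mathsf{Gain}\le 3T/m+2KL. \tag{5}$$

*The learner's regret.* Step 2 is follow-the-regularized-leader. With a $\sigma$-strongly convex regularizer of range $\rho$ and reward vectors of norm at most $\Gamma$, its regret over $L$ rounds is at most $\rho+L\Gamma^2/\sigma$ (Shalev-Shwartz, 2012, Theorem 2.11). Here $\sigma=Nm$, $\rho\le Nm/2$ and $\Gamma^2=N$. Thus $\sum_{t\in b}\langle r^t,x_b^*-x^t\rangle\le2L/m$. For any $w\in\mathcal P$, Lemma 2(b) now gives
$$\sum_b\mu_b\sum_{t\in b}\langle r^t,w-x^t\rangle\le L\sum_b\mu_b\langle y_b,w-x_b^*\rangle+\frac{2LS}m\le L\sum_v\Big\langle\sum_b\mu(b,v)y_b,\ w-v\Big\rangle+\frac{3LS}m .$$
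Every term of the sum over $v$ is nonpositive, by Lemma 2(a). Adding the unsettled parts gives $\mathsf{Reg}\le3T/m+2KL$.

*Parameters.* We have $3T/m\le72\,T^{1-1/(n+3)}$. Since $N\le n+1\le2^n$, we also have $KL\le(12m)^nm^2\le T^{1-1/(n+3)}$. Both bounds follow.

*Running time.* There are at most $(6m)^n\le T$ candidate cells, and each is tested for emptiness by a linear program. Each round solves a convex quadratic program, and each block calls Lemma 1 at most once. The $\lambda_k$ are multiples of $1/(Q^2(K+N))$, so a settlement multiplies the common denominator of the balances by at most $Q^2(K+N)$. The balances therefore keep polynomial length. ∎

**Remark.** The two bounds also hold if play stops early, so the doubling trick removes the need to know $T$. Inequality (5) holds for every $m$ and $L$. For $n=1$, a learner that wants only to cap the optimizer can take $L=1$ and $m=\lceil\sqrt T\rceil$ to get $\mathsf{Gain}=O(\sqrt T)$.

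## 4 A lower bound on the exponent

We now show that the exponent must approach $1$ at rate $1/n$. We first turn a geometric prediction problem into a game, and then show that the prediction problem is hard.

### 4.1 From point sequences to games

For an affine function $\psi$ on $\mathbb R^n$, let $\|\psi\|$ be the sum of the absolute values of its coefficients, including the constant term. Call a sequence $(a_t,\psi_t)_{t\le T}$ *admissible* if $a_t\in[-1,1]^n$, $\|\psi_t\|\le1$, and
$$\psi_t(a_s)\le0\qquad\text{whenever }s\ge t .$$

We build a game in which $\psi_t$ is the optimizer's payoff from action $t$, and $a_t$ encodes the aggregate of the best response to that action. Later actions carry higher stakes for the learner. The best response to a mixture is then governed by the latest actions in it, and admissibility forces the Stackelberg value to be small.

**Lemma 4.** *Fix $N$, $D$, $T$ and $\eta\in(0,1)$, and let $\kappa=1/(N^2D)$. There are a prior with $C=O_n(\eta^{-2})$ types and an affine map $\varphi:\mathcal P\to\mathbb R^n$ such that every admissible sequence defines a game $G$ with $M=T$ in which*

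*(a) the reward vector of action $t$ is a fixed function of $t$ and $a_t$,*

*(b) $u_O(t,x)=\kappa\,\psi_t(\varphi(x))$ for all $x\in\mathcal P$, and*

*(c) $\mathsf{Val}(G)\le2\kappa\eta$.*

The proof is in Appendix B.1.

### 4.2 A hard random sequence

The learner would be safe if it could always name a point in the convex hull of the points still to come. To prevent this, we list the leaves of a random tree, embedded so that every subtree spans a face of their convex hull. A learner that moves off one of these faces is relying on more siblings to come, and it cannot know that they will. The embedding needs only one new coordinate per level of the tree.

**Lemma 5.** *Let $d\ge1$ and $R\ge2$ be integers, let $B=R^{2d}$, and let $T\ge B^d$. There is a random admissible sequence in dimension $3d+1$ with the following property. If each $z_t$ is a bounded function of $a_1,\dots,a_{t-1}$ and independent randomness, then*
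$$\mathbb E\sum_{t=1}^T\psi_t(z_t)\ge c_d\,B^{d-2},\qquad\text{where }c_d=\frac1{24\,(16d)^{2d}} .$$

**Proof.** *The tree.* The nodes at depth $\ell\le d$ are the strings $w\in[B]^\ell$, and $w|\ell$ denotes the prefix of $w$ of length $\ell$. List $\{0,\dots,R-1\}^{2d}$ as $g_1,\dots,g_B$, and put $\delta_\ell=(8dR)^{-\ell}$. The *center* of a node $w$ is $o(w)=\sum_i\delta_i\,g_{w_i}\in\mathbb R^{2d}$. We use two facts.

- Distinct nodes of depth $\ell$ have centers at least $\delta_\ell$ apart, since these are distinct points of the lattice $\delta_\ell\mathbb Z^{2d}$.
- The center of any descendant of a depth-$\ell$ node lies within $2d(R-1)\delta_\ell/(8dR-1)\le\delta_\ell/4$ of that node's center. This holds in $|\cdot|_1$ and hence in $|\cdot|_2$. In particular $|o(w)|_1\le1/4$ for all $w$.

Give each leaf $w$ an independent uniform sign $\xi_w$, and define
$$a(w)=\big(o(w),\,h_1(w),\dots,h_d(w),\,\xi_w\big)\in[-1,1]^{3d+1},\qquad h_\ell(w)=|o(w)|_2^2-|o(w)-o(w|\ell)|_2^2 .$$

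*The faces.* Fix a leaf $w$. Define affine functions of a point $(o,h,\xi)$ by $f_0=0$ and
$$f_\ell=h_\ell-2\,o(w|\ell)\cdot o+|o(w|\ell)|_2^2\quad(1\le\ell\le d),\qquad f_{d+1}=\tfrac12\delta_d^2\,(1-\xi_w\xi).$$
Each has $\|f_\ell\|\le2$, and all vanish at $a(w)$. We claim that for every leaf $w'$ and $1\le\ell\le d$,
$$f_\ell(a(w'))=0\ \text{ if }w'|\ell=w|\ell,\qquad f_{\ell+1}(a(w'))\le2f_\ell(a(w'))\ \text{ if }w'|\ell\ne w|\ell. \tag{6}$$

To see this, put $\rho=|o(w')-o(w|\ell)|_2$. Expanding the definitions gives
$$f_\ell(a(w'))=\rho^2-|o(w')-o(w'|\ell)|_2^2,$$
which is zero in the first case. In the second case the two facts give $\rho\ge3\delta_\ell/4$ and $|o(w')-o(w'|\ell)|_2\le\delta_\ell/4\le\rho/3$. Hence
$$f_\ell(a(w'))\ge\tfrac89\rho^2\ge\tfrac12\delta_\ell^2.$$
If $\ell<d$, then $f_{\ell+1}(a(w'))\le(\rho+\delta_\ell/4)^2\le\frac{16}9\rho^2$. If $\ell=d$, then $f_{d+1}(a(w'))\le\delta_d^2$. This proves (6).

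*The sequence.* Each internal node $u$ independently draws $J_u$ uniformly from $[B]$ and keeps only its first $J_u$ children. List the surviving leaves in lexicographic order. Their number is between $1$ and $B^d$, and its expectation is $((B+1)/2)^d$.

If $w$ is the $t$th surviving leaf, set $a_t=a(w)$ and
$$\psi_t=\frac1{6B}\sum_{\ell=1}^{d+1}2^{-\ell}\,W_\ell\,(f_\ell-2f_{\ell-1}).$$
Here the $f_\ell$ are those of $w$, $W_{d+1}=1$, and
$$W_\ell=(B-w_\ell+1)\cdot\mathbf 1\{J_{w|(\ell-1)}=w_\ell\}\qquad(1\le\ell\le d).$$
Thus for $\ell\le d$, $W_\ell$ is nonzero exactly when $w|\ell$ is the last surviving child of its parent. After the last surviving leaf, repeat its point with $\psi_t=0$ until time $T$.

*Admissibility.* Since $0\le W_\ell\le B$, we have $\|\psi_t\|\le1$. Let $w'$ be $w$ or a later surviving leaf, and take $\ell\le d$ with $W_\ell\neq0$. As $w|\ell$ is a last child, there are two possibilities.

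- We have $w'|\ell=w|\ell$. Then $f_\ell$ and $f_{\ell-1}$ both vanish at $a(w')$.
- We have $\ell\ge2$ and $w'|(\ell-1)\ne w|(\ell-1)$. Then $f_\ell\le2f_{\ell-1}$ at $a(w')$, by (6).

The term $\ell=d+1$ vanishes if $w'=w$ and is nonpositive by (6) otherwise. So $\psi_t(a(w'))\le0$.

*The expectation.* Fix a leaf $w$ and condition on its survival, which is the event that $J_{w|(\ell-1)}\ge w_\ell$ for all $\ell\le d$. Its position $t$ and the points $a_1,\dots,a_{t-1}$ are then determined by the signs of other leaves and by the $J_u$ of nodes that are not ancestors of $w$. Condition on these as well, and on the independent randomness, so that $z_t$ is fixed.

The sign $\xi_w$ is still uniform, and $J_{w|(\ell-1)}$ is uniform on $\{w_\ell,\dots,B\}$. Hence every $W_\ell$ has conditional mean $1$, and the sum telescopes. The conditional mean of $\psi_t(z_t)$ is
$$\frac{2^{-(d+1)}}{6B}\,\mathbb E\,f_{d+1}(z_t)=\frac{\delta_d^2}{24\cdot2^dB},$$
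whatever $z_t$ is. Multiply by the expected number of surviving leaves, which is at least $(B/2)^d$, and substitute $\delta_d^2=(8d)^{-2d}/B$. ∎

**Theorem 6.** *Fix $N$ and $D$ with $n=D(N-1)\ge10$. For all sufficiently large $T$ there is a prior with $C=O_n(T^{12/(n-3)})$ types such that the following holds. For every learner, randomized or not, there are a game and a fixed sequence of optimizer actions with*
$$\mathbb E[\mathsf{Gain}]=\Omega_n\big(T^{1-6/(n-3)}\big).$$

**Proof.** Let $d=\lfloor(n-1)/3\rfloor$, so that $d\ge(n-3)/3$. Let $R=\lfloor T^{1/(2d^2)}\rfloor$ and $B=R^{2d}$. Then $B^d\le T$ and $B=\Theta_n(T^{1/d})$. Set
$$\eta=\frac{c_dB^{d-2}}{4T}=\Theta_n(T^{-2/d}).$$
Draw the sequence of Lemma 5, pad it with zero coordinates to dimension $n$, and form the game of Lemma 4. Its prior has $O_n(T^{4/d})$ types and does not depend on the draw.

The optimizer plays action $t$ in round $t$. By Lemma 4(a), the point $z_t=\varphi(x^t)$ depends only on $a_1,\dots,a_{t-1}$ and the learner's randomness. By Lemmas 4(b) and 5, the optimizer's expected total payoff is at least $4\kappa\eta T$. By Lemma 4(c), $\mathsf{Val}(G)\,T\le2\kappa\eta T$ for every draw. Some draw therefore has expected gain at least $2\kappa\eta T=\Omega_n(T^{1-2/d})$. ∎

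The number of types here is a small power of $T$. Allowing a polynomial factor in $C$ therefore cannot keep the exponent away from $1$.

**Corollary 7.** *There are no constants $a,\gamma>0$ and function $f$ for which some learner guarantees $\mathbb E[\mathsf{Gain}]\le f(N)\,C^a\,T^{1-\gamma}$ in all private-value games. The same is true for the class of all Bayesian games with $N=2$.*

**Proof.** Choose $n\ge10$ with $(12a+6)/(n-3)<\gamma$. Apply Theorem 6 with $(D,N)=(1,n+1)$ or $(D,N)=(n,2)$, and let $T\to\infty$. ∎

**Remark.** Theorem 6 concerns guarantees that, like Theorem 3, are uniform over games. The hard game depends on $T$, and its rewards span many orders of magnitude. The theorem does not bound the asymptotic rate in a fixed game, and it is not a lower bound on polytope swap regret.

**Question 1.** Let $\gamma_n$ be the supremum of the $\gamma$ for which regret and gain can both be $O_n(T^{1-\gamma})$. We have shown that $\frac1{n+3}\le\gamma_n\le\frac6{n-3}$ for $n\ge10$. Does $n\gamma_n$ converge, and to what? Is $\gamma_1=1/2$?

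## 5 Correlated equilibria with many players

Now consider $H$ players, each with $N$ actions and $C$ types. The types are independent conditional on a state $\omega\in[D]$. Player $h$ receives $u_h(j_1,\dots,j_H,c_h,\omega)\in[-1,1]$, and $U_h$ denotes its expected payoff as a function of the strategy profile. As in Papadimitriou and Roughgarden (2008), we assume an oracle that returns the expectation of $u_h$, for given $c_h$ and $\omega$, under any product distribution on actions.

A distribution on $\mathcal V^H$ is an *$\varepsilon$-approximate strategic-form correlated equilibrium* if, for every player $h$ and every map $\pi:\mathcal V\to\mathcal V$,
$$\mathbb E\big[U_h(\pi(v_h),v_{-h})-U_h(v)\big]\le\varepsilon .$$
A deviating player may thus inspect the recommendations for all of its types.

Each player affects the others only through its aggregate. We can therefore let all players run Algorithm 1, and afterwards replace their strategies by the decompositions of Lemma 2.

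**Theorem 8.** *For $\varepsilon\in(0,1]$, an $\varepsilon$-approximate strategic-form correlated equilibrium can be computed deterministically in time polynomial in $C$, $(66H/\varepsilon)^{n+1}$, and the bit length of the prior and the oracle's answers. The output is an explicit mixture of product distributions. For fixed $N$ and $D$, this is a fully polynomial-time approximation scheme.*

The proof is in Appendix B.2.

## Appendix A. Related Work

The model and the efficiency question are from Mansour et al. (2022). Rubinstein and Zhao (2024) and Arunachaleswaran et al. (2025a) proved that a learner who sees only rewards needs low polytope swap regret in order to be robust in all games. Theorem 3 asks for robustness only in games with a given state structure, which is why it can bypass that notion.

Arunachaleswaran et al. (2025a) also introduced profile swap regret, which characterizes robustness when the learner sees the optimizer's actions. They and Anagnostides et al. (2026b) minimize it efficiently at rate $\sqrt T$, the latter using the algorithm of Bernstein and Shimkin (2015). Those results are stronger than ours when the optimizer's strategy space is small and observed. Kumar et al. (2024) give robust bidders for first-price auctions, where the seller's objective is known to be revenue.

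Opportunistic approachability (Bernstein et al., 2014; Marinov et al., 2026) also deals with an opponent whose action set is unknown. It controls a vector payoff that the learner observes, whereas our learner never observes the optimizer's payoff. Marinov et al. restart an inner learner in every epoch, as we do.

The inner loop of Lemma 1 is Bernstein and Shimkin's. Our bookkeeping was suggested by the forecaster of Arunachaleswaran et al. (2025b), which groups rounds in hindsight and carries a bounded error at each point of a one-dimensional grid. That argument tracks a linear bias. The aggregate of a best response is a nonlinear and discontinuous function of the rewards, so we store the rounds themselves and settle them.

Anagnostides et al. (2026a) use a tree-structured adversary to prove an exponential lower bound on swap regret in extensive-form games. Their learner commits to a distribution over pure strategies, so the bound does not by itself give a game in which the optimizer profits. The coordinates $h_\ell$ in Lemma 5 apply the classical lifting of a Voronoi diagram (Edelsbrunner and Seidel, 1986) at each level of a tree. The types in Lemma 4 come from the standard random-utility representation of logit choice.

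For strategic-form correlated equilibria of general Bayesian games, Peng and Rubinstein (2024b) give dynamics that take $(\log N/\varepsilon^2)^{O(1/\varepsilon)}$ rounds. Anagnostides et al. (2026a) prove hardness results for polynomial-support correlated equilibria of general polytope games. Their notion of a fixed set resembles our settlements.

## Appendix B. Omitted proofs

### B.1 Proof of Lemma 4

*The prior.* Let $E_1,\dots,E_N$ be independent exponential random variables of mean $1$. For $\zeta\in\Delta([N])$ with positive entries and $j\in[N]$, consider the event
$$\{\zeta_j/E_j\ge\zeta_i/E_i\text{ for all }i\ne j\}$$
and its version with strict inequalities. Both have probability $\zeta_j$, because $E_i/\zeta_i$ is exponential with rate $\zeta_i$. These events are intersections of $N-1$ halfspaces in $\mathbb R^N$, so their VC dimension is bounded in terms of $N$.

For a family of VC dimension $V$, some multiset of $O(V/\beta^2)$ sample points approximates the probability of every member to within $\beta$ (Li et al., 2001). Fix such a multiset $\mathcal E\subset(0,\infty)^N$ with $\beta=\eta/N^2$. A type is a uniformly random pair $(\omega,e)\in[D]\times\mathcal E$, and the state is its first component. There are $O_n(\eta^{-2})$ types.

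*The optimizer's payoffs.* Index the coordinates of $\mathbb R^n$ by pairs $(\omega,j)$ with $j<N$. For a distribution $z$ on $[D]\times[N]$, let $\Phi(z)(\omega,j)=N^2D\,z(\omega,j)-N$. Put $\varphi(x)=\Phi(Ax)$ and
$$u_O(t,j,\omega)=\kappa\,\psi_t\big(\Phi(\mathbf 1_{\omega,j})\big),$$
where $\mathbf 1_{\omega,j}$ is a point mass. The entries of $\Phi$ have absolute value at most $N^2D$, so $|u_O|\le1$. Part (b) holds because $\psi_t\circ\Phi$ is affine.

*The learner's payoffs.* Let $\zeta_t(\omega,j)=1/N+a_t(\omega,j)/N^2$ for $j<N$, and choose $\zeta_t(\omega,N)$ so that $\zeta_t(\omega,\cdot)$ sums to $1$. All entries are at least $1/N^2$. With $\Lambda=1+1/\eta$, set
$$u_L\big(t,j,(\omega,e)\big)=\Lambda^{t-T}\,\zeta_t(\omega,j)\,\frac{\min_ie_i}{e_j}\in[0,1].$$
This gives (a).

*The Stackelberg value.* Fix $\alpha\in\Delta([T])$ and a best response $v$. Put
$$\theta_s=\frac{\alpha_s\Lambda^s}{\sum_t\alpha_t\Lambda^t},\qquad\bar\zeta=\sum_s\theta_s\zeta_s.$$
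Under $v$, the type $(\omega,e)$ plays a maximizer of $\bar\zeta(\omega,j)/e_j$. The fraction of types in state $\omega$ that play $j$ is $D\,(Av)(\omega,j)$. However ties are broken, this fraction lies between the frequencies in $\mathcal E$ of the strict and weak events above. It is therefore within $\eta/N^2$ of $\bar\zeta(\omega,j)$.

It follows that every coordinate of $\varphi(v)-\sum_s\theta_sa_s$ has absolute value at most $\eta$. Using $\|\psi_t\|\le1$ and admissibility,
$$u_O(\alpha,v)/\kappa\le\eta+\sum_{s,t}\alpha_t\theta_s\,\psi_t(a_s)\le\eta+\sum_{s<t}\alpha_t\theta_s .$$
Finally, $\alpha_t\theta_s=\alpha_s\theta_t\Lambda^{s-t}\le\alpha_s\Lambda^{s-t}$, so the last sum is at most $1/(\Lambda-1)=\eta$. This proves (c). ∎

### B.2 Proof of Theorem 8

Let $A^h$ be the aggregate map of player $h$. Given $\omega$, the action of player $g$ is independent of the other players' types and actions, and its law is proportional to $(A^gx_g)(\omega,\cdot)$. So for $g\ne h$, replacing $x_g$ by $x_g'$ changes $U_h$ by at most $|A^gx_g-A^gx_g'|_1$. Moreover, $U_h(\cdot,x_{-h})=\langle r_h,\cdot\rangle$ for a vector $r_h\in[-1,1]^{C\times N}$ that the oracle lets us compute.

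Let $m=\lceil10H/\varepsilon\rceil$ and $T=m(6m)^n\le(66H/\varepsilon)^{n+1}$. Every player runs Algorithm 1 with $L=1$ for $T$ rounds, playing $x_h^t$ and receiving the reward vector $r_h^t$ induced by the others. Blocks are now single rounds, and $K\le T/m$.

Take player $h$'s weights $\mu(t,\cdot)$ from Lemma 2. Complete them to distributions $\rho_h^t\in\Delta(\mathcal V)$ by placing the missing mass on an arbitrary pure strategy. By Lemma 2(c), the total mass added is at most $K$. Lemma 2(a) then gives, for every $\pi$,
$$\sum_t\sum_v\rho_h^t(v)\,\langle r_h^t,\pi(v)-v\rangle\le2K\le2T/m. \tag{7}$$
Let $\bar\rho_h^t$ be the mean of $\rho_h^t$. Lemma 2(b), together with (1) and (2), gives
$$\sum_t\big|A^h\bar\rho_h^t-A^hx_h^t\big|_1\le T/m+2T/m+2K\le5T/m. \tag{8}$$

Output the distribution that draws $t$ uniformly from $[T]$ and then draws each $v_h$ independently from $\rho_h^t$. Player $h$'s gain from $\pi$ is
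$$\frac1T\sum_t\sum_v\rho_h^t(v)\,\big[U_h(\pi(v),\bar\rho_{-h}^t)-U_h(v,\bar\rho_{-h}^t)\big].$$
Replace $\bar\rho_g^t$ by $x_g^t$ for one opponent $g$ at a time. By (8), each replacement changes this expression by at most $10/m$. After all of them it is at most $2/m$, by (7). The gain is therefore at most $(10(H-1)+2)/m\le\varepsilon$.

Each player performs at most $T$ settlements, and each settlement involves at most $16KNm^2$ pure strategies. The output thus has size polynomial in $C$ and $T$, and the running time is bounded as in Theorem 3. ∎
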